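# Bayesian MIDAS Regressions with Feedback: Posterior Contraction and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mogliani and Simoni (2021) prove that the posterior of a group spike-and-slab MIDAS regression contracts when the regressors are strictly exogenous. We let the regressors depend arbitrarily on past outcomes, with no stationarity, mixing or eigenvalue condition. We prove a finite-sample oracle inequality for the ordinary posterior with unknown variance. It contains their theorem and also covers misspecified means and empirical Bayes penalties. With $s$ active groups of size $g$ among $G$, and $T$ observations, we show that the minimax in-sample risk under feedback is asymptotically $\sigma_0^2\{2s\log(G/s)+sg\log T\}$, constants included. A recalibrated prior attains four times this value without knowing $s$ or $\sigma_0$. Finally, any procedure that satisfies an oracle inequality under feedback must pay the factor $\log T$ even on some fixed designs.

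*Keywords:* MIDAS regressions, Predetermined regressors, Group sparsity, Posterior contraction, Minimax risk

*JEL:* C11, C22, C53

## 1. Introduction

Mixed-data sampling (MIDAS) regressions relate a low-frequency variable to distributed lags of high-frequency predictors (Ghysels et al., 2007). Each predictor contributes a group of coefficients, so choosing among many predictors is a problem of group sparsity. Mogliani and Simoni (2021, MS hereafter) address it with a spike-and-slab Group Lasso prior. Their main result (Theorem 4.1) bounds the posterior in-sample error $\|Z(\theta-\theta_0)\|^2$ by a multiple of $\max\{s_0\log G,\log T\}$, where $s_0$ of the $G$ groups are active. It requires group sizes of order at most $\log G/\log T$, and it assumes that $y\mid Z\sim\mathcal N(Z\theta_0,\sigma_0^2I_T)$.

The last assumption makes each error independent of all future regressors. It fails when a lag of $y$ is a regressor, as in the GDP application of MS, or when interest rates react to past output. We call such dependence *feedback*.

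Related contraction results also condition on the design (Ning et al., 2020; Bai et al., 2022; Jeong, 2025). So does the main analysis of Mogliani and Simoni (2024), who consider one group of lagged responses in an appendix. Given a known bound on the noise level, Gao et al. (2020) reach the fixed-design minimax order $s\log(eG/s)+sg$ of Lounici et al. (2011). For dependent data, the available theory typically relies on a stable autoregression (Ghosh et al., 2019), or on mixing and eigenvalue conditions (Babii et al., 2022).

Unrestricted feedback has mostly been studied for frequentist procedures, starting with Lai and Wei (1982). Abbasi-Yadkori et al. (2011, 2012) obtain upper bounds for dense and sparse regressions with a known noise bound. With $d$ coefficients and no sparsity, Khamaru et al. (2021) prove a lower bound of order $d\log T$ when $T\gtrsim d^3$, and Lattimore (2023) treats continuous time. Chen et al. (2026) show that scale-free self-normalized bounds fail when $d\ge2$. To our knowledge, neither contraction of a spike-and-slab posterior nor the exact minimax risk has been established under unrestricted feedback.

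In this paper we obtain both. Theorem 3.1 is an oracle inequality for the untempered posterior. Theorem 3.2 deduces the conclusion of MS for their own prior under feedback, and allows penalties chosen by marginal maximum likelihood. Theorem 3.3 removes the restriction on group sizes and gives an explicit radius. Theorem 3.4 determines the minimax risk with its constant, so this radius is within a factor two of the best possible. It also shows that, under feedback, the group-size restriction of MS is necessary for their rate. Theorem 3.5 shows that robustness to feedback cannot be combined with the fixed-design rate.

The paper is organized as follows. Section 2 describes the model and the prior. Section 3 states the results and credits the ideas used to prove them. Section 4 concludes. All proofs are in the Appendix.

## 2. Bayesian MIDAS regressions with feedback

### 2.1. Basic setup

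Let $(\mathcal F_t)_{0\le t\le T}$ be a filtration, where $\mathcal F_{t-1}$ is the information available just before $y_t$ is realized. We observe $(y_t,z_t)$, with
$$y_t=\mu_t+\epsilon_t,\qquad t=1,\dots,T.$$
The regressor vector $z_t$ and the conditional mean $\mu_t$ are $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is $\mathcal F_t$-measurable. The vector $z_t$ has $G$ groups of sizes $g_1,\dots,g_G$. In a MIDAS regression, a group holds the Almon transforms of one predictor, including its within-period observations, or lags of $y_t$. The rule generating $z_t$ is unknown, and $\mu_t$ need not be linear in $z_t$.

Stack the observations in $y,\mu,\epsilon$ and $Z$, and let $Z_j$ be the columns of group $j$. We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_o=\max_j\|Z_j\|_{op}$, and $\|Z\|_c\le\|Z\|_o$ for the largest norm of a column.

### 2.2. The spike-and-slab prior

We use the Gaussian likelihood with means $z_t'\theta$ and variance $\sigma^2$, together with
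$$\theta_j\mid\tau,\sigma^2\overset{ind}{\sim}\mathcal N(0,\sigma^2\tau_j^2I_{g_j}),\qquad \tau=(\tau_1^2,\dots,\tau_G^2)\sim\nu,\qquad\sigma^2\sim\text{Inv-Gamma}(a_\sigma,b_\sigma).$$
Here $a_\sigma,b_\sigma>0$ are fixed, $\tau$ and $\sigma^2$ are independent, and $\tau_j^2=0$ encodes the spike.

The Group Lasso law $\nu_{\pi,\lambda}$ draws an active set $S\sim\pi$. It sets $\tau_j^2=0$ outside $S$ and $\tau_j^2=\xi_j/\lambda_j^2$ on $S$, with independent $\xi_j\sim\chi^2_{g_j+1}$. In the prior of MS, groups are excluded independently with a common probability drawn from $\text{Beta}(c_\pi,d_\pi)$.

To cover empirical Bayes, we take a non-random family $\mathcal V$ of laws and a measurable maximizer $\hat\nu\in\mathcal V$ of the marginal likelihood. The posterior under $\hat\nu$ is $\Pi(\cdot\mid y,Z)$. A singleton $\mathcal V$ gives the fully Bayesian posterior.

## 3. Theoretical properties

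Section 3.1 gives contraction results and Section 3.2 studies their optimality. Limits are taken as $T\to\infty$. Everything not declared fixed may depend on $T$, so the limits hold uniformly.

### 3.1. Posterior contraction

Let $S_\tau=\{j:\tau_j^2>0\}$ and $D_\tau=\operatorname{diag}(\tau_j^2I_{g_j})$. Put $V_\tau=ZD_\tau Z'$ and $\|\theta\|_\tau^2=\sum_j\|\theta_j\|^2/\tau_j^2\in[0,\infty]$, with $0/0=0$. For a non-random $L>0$, define the complexity
$$\mathcal C(\tau)=2\log\binom G{|S_\tau|}+\sum_{j\in S_\tau}\mathcal C_j,\qquad \mathcal C_j=g_j\ell_j+4\log(5\ell_j),\qquad\ell_j=1+\log(1+L\tau_j^2).$$

**Assumption 3.1.** We have $0<\underline\sigma\le\sigma_0\le\overline\sigma<\infty$ with fixed bounds, and one of the following holds for all $t$.

- (G) $\epsilon_t\mid\mathcal F_{t-1}\sim\mathcal N(0,\sigma_0^2)$.
- (S) $\mathbf E[e^{u\epsilon_t}\mid\mathcal F_{t-1}]\le e^{u^2\sigma_0^2/2}$ for all $u\in\mathbb R$, and $\epsilon_t$ has a conditional density bounded by $\bar f/\sigma_0$, for a fixed $\bar f\ge1$.

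**Assumption 3.2.** There are $r,W>0$ and a non-random measure $\bar\nu$ such that $\nu\le\bar\nu$ for all $\nu\in\mathcal V$, and $\int e^{r\mathcal C/2}d\bar\nu\le W$.

Case (S) permits non-Gaussian and conditionally heteroskedastic errors. Assumption 3.2 is in the spirit of the summability conditions of Barron and Cover (1991) and Walker (2004). Bounding a family of priors by an envelope is a familiar device in empirical Bayes theory (see Donnet et al., 2018).

For a non-random $\theta^*$, the sum of approximation error and prior cost is
$$\Delta(\theta^*)=\frac{\|Z\theta^*-\mu\|^2}{\sigma_0^2}+\inf_{\nu\in\mathcal V}R_\nu(\theta^*),\qquad R_\nu(\theta^*)=-2\log\int\frac{e^{-\|\theta^*\|_\tau^2/(2\sigma_0^2)}}{\det(I+V_\tau)^{1/2}}\,\nu(d\tau).$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Under (G), take any $M>1+1/r$. Under (S), suppose $r\ge r_0$ and take $M\ge M_0$, where $r_0$ and $M_0$ depend only on $\bar f$. There are $c,C>0$, depending only on $(M,r,W,a_\sigma,b_\sigma,\underline\sigma,\overline\sigma,\bar f)$, such that for all $T$, $\theta^*$ and $x\ge0$,*
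$$\mathbf E\Big[\Pi\big(\|Z\theta-\mu\|^2>\sigma_0^2\{M\Delta(\theta^*)+Cx\}\,\big|\,y,Z\big)\,\mathbf 1\big\{\|Z\|_c^2\le L,\ \Delta(\theta^*)+x\le cT\big\}\Big]\le Ce^{-x}.$$

The only condition on the regressors is a bound on their norms. The prior is not truncated, so it may charge models with more coefficients than observations. The proof is in Appendix A.2.1. It replaces fixed-design tests by the method of mixtures for martingales (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011).

We first apply the theorem to the prior of MS.

**Assumption 3.3.** The vector $\theta_0$ has $s_0\ge1$ active groups, and the following hold for a fixed $K\ge1$.

1. $\max_jg_j\log T\le K\log G$ and $\|\theta_0\|_\infty\le K\sqrt{\log G}$.
2. $d_\pi\ge1/K$, $c_\pi+G\le G^K$, and $\frac{d_\pi+k-1}{c_\pi+G-k}\le\frac{k}{G^{1/K}(G-k+1)}$ for $1\le k\le G$.
3. For a non-random $\underline\lambda\in(0,K\sqrt{\log T}]$, we have $\mathbf P(\|Z\|_c^2>T^K\underline\lambda^2)\to0$. Either the $\lambda_j$ are non-random and lie in $[\underline\lambda,K\sqrt{\log T}]$, or $\lambda$ maximizes the marginal likelihood over $[\underline\lambda,T^K\underline\lambda]^G$.

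**Theorem 3.2.** *Let Assumptions 3.1(G) and 3.3 hold. If $s_0\log G=o(T)$ and $\mathbf P(\|Z\theta_0-\mu\|^2>Ks_0\log G)\to0$, then for a large enough constant $M$,*
$$\mathbf E\,\Pi\big(\|Z(\theta-\theta_0)\|^2\ge Ms_0\log G\,\big|\,y,Z\big)\to0.$$

Theorem 4.1 of MS is the special case with non-random $Z$ and $\lambda$ and with $\mu=Z\theta_0$. Indeed, their Assumptions 4.1–4.3 imply Assumption 3.3 when $d_\pi$ is fixed, as it is in their constants. Theorem 3.2 also allows lagged responses, unit roots and polynomial trends. It covers group-specific marginal likelihood tuning, which MS use in practice but not in their theory.

Large groups call for inclusion probabilities that depend on group size. Fix $r>0$, take $L=T\log T$, and define the *calibrated prior* $\nu_{\pi,\lambda}$ by
$$\lambda_j^2=g_j,\qquad\pi(S)\propto\binom G{|S|}^{-1-r}\prod_{j\in S}\frac1{2w_j},\tag{1}$$
where $w_j$ is the mean of $e^{r\mathcal C_j/2}$ under $\tau_j^2=\xi_j/g_j$. Let
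$$\rho(S)=2\log\binom G{|S|}+\sum_{j\in S}g_j\log T.$$

**Theorem 3.3.** *Use the prior (1) and let Assumption 3.1(G) hold. Let $\theta^*$ have active set $S^*$ and $\|\theta^*\|_\infty=O(1)$. Suppose that $\rho(S^*)=o(T)$, $\|Z\theta^*-\mu\|^2=o_{\mathbf P}(T)$ and $\mathbf P(\|Z\|_c^2>T\log T)\to0$. Then for every fixed $M>1+1/r$ and every $x_T\to\infty$,*
$$\mathbf E\,\Pi\Big(\|Z\theta-\mu\|^2>M\big\{\|Z\theta^*-\mu\|^2+(1+r)\sigma_0^2\rho(S^*)\big\}+x_T\,\Big|\,y,Z\Big)\to0.\tag{2}$$
*Under (S), the same holds if $r\ge r_0$ and $M>M_0$. In particular, under (G) with $r=1$, $\mu=Z\theta^*$ and $S^*\ne\emptyset$, for every fixed $\eta>0$,*
$$\mathbf E\,\Pi\big(\|Z(\theta-\theta^*)\|^2>(4+\eta)\sigma_0^2\rho(S^*)\,\big|\,y,Z\big)\to0.\tag{3}$$

### 3.2. Optimality

Now let all groups have size $g$. Let $\mathcal P_s$ be the class of processes that satisfy (G) with $\sigma_0=1$, have $\|Z\|_o^2\le T$ almost surely, and have $\mu=Z\theta_0$ for some $\theta_0$ with at most $s$ active groups and $\|\theta_0\|_\infty\le1$. Put
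$$\rho=2\log\binom Gs+sg\log T.$$
An estimator $\hat\mu\in\mathbb R^T$ is any function of $(y,Z)$, possibly randomized. This includes $Z\theta$ with $\theta$ drawn from any posterior.

**Theorem 3.4.** *(i) For all $T,G,g,s$, there is an estimator, with $\hat\mu_t$ using no data after date $t$, such that*
$$\sup_{\mathcal P_s}\mathbf E\|\hat\mu-\mu\|^2\le2\log\binom Gs+sg\{1+\log(1+T)\}.$$
*(ii) Suppose that $G/s\to\infty$, $\log T=o(\rho)$ and $\rho=o(T)$. For every fixed $\eta>0$,*
$$\sup_{\hat\mu}\inf_{\mathcal P_s}\mathbf P\big(\|\hat\mu-\mu\|^2\le(1-\eta)\rho\big)\to0.$$
*Consequently,*
$$\inf_{\hat\mu}\sup_{\mathcal P_s}\mathbf E\|\hat\mu-\mu\|^2=(1+o(1))\{2s\log(G/s)+sg\log T\}.$$

The condition $\log T=o(\rho)$ holds whenever $sg\to\infty$. Feedback therefore raises the cost of each active coefficient from order one to $\log T$, while the selection term keeps its sequence-model value (Donoho et al., 1992). In this regime, no procedure attains the rate of MS if $g\log T/\log G\to\infty$. The radius in (3) is asymptotically twice the minimax radius.

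The proof is in Appendix A.2.4. Part (i) uses the known representation of relative entropy as an integrated squared error (George et al., 2006; Verdú, 2010). Part (ii) uses the feedback code of Schalkwijk and Kailath (1966) and the strong converse for channel coding (Wolfowitz, 1957). The idea of a regressor that cancels the running estimate is due to Khamaru et al. (2021) and Lattimore (2023). Lomnitz and Feder inserted random signs in the feedback code for a different purpose (see the account in arXiv:2612.29259). We use independent signs to give one data set many exact explanations with nearly orthogonal means. This yields the sharp constant and needs only $\rho=o(T)$.

One might hope for a procedure that satisfies (2) under feedback and still attains the order $s\log(eG/s)+sg$ on fixed designs. The case $\theta^*=0$ of (2) already prevents this.

**Theorem 3.5.** *Let $s\le G$, $sg\ge2$ and $sg\log T=o(T)$. Fix $A\ge1$ and let $0\le x_T=o(sg\log T)$. Suppose that, for all large $T$, an estimator satisfies*
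$$\mathbf P\big(\|\hat\mu-\mu\|^2>A\|\mu\|^2+x_T\big)\le1/8\tag{4}$$
*for every process that obeys (G) with $\sigma_0^2\in[1,2]$, $\|Z\|_o^2\le T$ and $\mathbf E\|\mu\|^2\le sg\log T$. Then for all large $T$ there is a process in $\mathcal P_s$ with non-random $Z$ under which*
$$\mathbf P\Big(\|\hat\mu-Z\theta_0\|^2\ge\frac{sg\log T}{4000A}\Big)\ge\frac12.$$

A draw from the calibrated posterior with $r=1$ satisfies (4) with $A=3$ and $x_T=\sqrt{\log T}$. So the order $sg\log T$ in (3) cannot be lowered even on fixed designs, and no change of prior can lower it while preserving (2).

## 4. Concluding remarks

The group spike-and-slab posterior contracts at the optimal rate under arbitrary feedback, and the minimax cost of feedback is $\sigma_0^2\log T$ per active coefficient.

Some questions remain open. We do not know whether the constant 4 in (3) can be lowered, and the estimator attaining the constant 1 uses $s$ and $\sigma_0$. The lower bounds use strongly collinear, mildly explosive regressors, so they do not exclude faster rates for well-conditioned stationary designs. Our results do not cover polynomial-tailed errors, the overlapping errors of forecasts more than one period ahead, or regressors standardized with future data.

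## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C., 2011. Improved algorithms for linear stochastic bandits. NeurIPS 24.

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C., 2012. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.

Babii, A., Ghysels, E., Striaukas, J., 2022. Machine learning time series regressions with an application to nowcasting. J. Bus. Econom. Statist. 40.

Bai, R., Moran, G., Antonelli, J., Chen, Y., Boland, M., 2022. Spike-and-slab group lassos for grouped regression and sparse generalized additive models. J. Amer. Statist. Assoc. 117.

Barron, A., Cover, T., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37.

Chen, F., Qian, J., Rakhlin, A., Zhivotovskiy, N., 2026. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

de la Peña, V., Lai, T.L., Shao, Q.-M., 2009. Self-Normalized Processes. Springer.

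Donnet, S., Rivoirard, V., Rousseau, J., Scricciolo, C., 2018. Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. Bernoulli 24.

Donoho, D., Johnstone, I., Hoch, J., Stern, A., 1992. Maximum entropy and the nearly black object. J. R. Stat. Soc. B 54.

Gao, C., van der Vaart, A., Zhou, H., 2020. A general framework for Bayes structured linear models. Ann. Statist. 48.

George, E., Liang, F., Xu, X., 2006. Improved minimax predictive densities under Kullback–Leibler loss. Ann. Statist. 34.

Ghosh, S., Khare, K., Michailidis, G., 2019. High-dimensional posterior consistency in Bayesian vector autoregressive models. J. Amer. Statist. Assoc. 114.

Ghysels, E., Sinko, A., Valkanov, R., 2007. MIDAS regressions: further results and new directions. Econometric Rev. 26.

Jeong, S., 2025. $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

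Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., Wainwright, M., 2021. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T.L., Wei, C.Z., 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist. 10.

Lattimore, T., 2023. A lower bound for linear and kernel regression with adaptive covariates. COLT, PMLR 195.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A., 2011. Oracle inequalities and optimal inference under group sparsity. Ann. Statist. 39.

Mogliani, M., Simoni, A., 2021. Bayesian MIDAS penalized regressions: estimation, selection, and prediction. J. Econometrics 222. arXiv:1903.08025.

Mogliani, M., Simoni, A., 2024. Bayesian bi-level sparse group regressions for macroeconomic density forecasting. arXiv:2404.02671.

Ning, B., Jeong, S., Ghosal, S., 2020. Bayesian linear regression for multivariate responses under group sparsity. Bernoulli 26.

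Schalkwijk, J., Kailath, T., 1966. A coding scheme for additive noise channels with feedback, I. IEEE Trans. Inform. Theory 12.

Verdú, S., 2010. Mismatched estimation and relative entropy. IEEE Trans. Inform. Theory 56.

Walker, S., 2004. New approaches to Bayesian consistency. Ann. Statist. 32.

Wolfowitz, J., 1957. The coding of messages subject to chance errors. Illinois J. Math. 1.

## Appendix

### A.1. Technical lemmas

Write $h_\theta=Z\theta-\mu$ and, for $\beta>0$,
$$\Psi_\beta(\tau)=\max_\theta\{2\epsilon'h_\theta-\beta\|h_\theta\|^2-\|\theta\|_\tau^2\}.$$
This is non-increasing in $\beta$ and non-decreasing in each $\tau_j^2$. Completing the square gives, for $\omega>0$,
$$\int e^{\omega\epsilon'h_\theta-\beta\omega\|h_\theta\|^2/2}\,\mathcal N(d\theta;0,D_\tau/\omega)=\det(I+\beta V_\tau)^{-1/2}e^{\omega\Psi_\beta(\tau)/2}.\tag{A1}$$
Hadamard's inequality, applied to $I+D_\tau^{1/2}Z'ZD_\tau^{1/2}$, gives
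$$\log\det(I+V_\tau)\le\sum_jg_j\log(1+\|Z\|_c^2\tau_j^2).\tag{A2}$$

**Lemma A.1.** *Let Assumption 3.1 hold with $\sigma_0=1$. For $\alpha\in(0,1]$, put $\mathcal M(\tau)=\det(I+\alpha V_\tau)^{-1/2}e^{\alpha\Psi_\alpha(\tau)/2}$. Then $\mathbf E\mathcal M(\tau)\le1$. Outside an event of probability at most $2e^{-x}$, the bound $\|Z\|_c^2\le L$ implies*
$$\alpha\Psi_\alpha(\tau)\le\mathcal C(\tau)+2x\quad\text{for all }\tau.\tag{A3}$$

*Proof.* For fixed $\theta$, the $t$-th entry of $h_\theta$ is $\mathcal F_{t-1}$-measurable. Successive conditioning gives
$$\mathbf E\exp(u\epsilon'h_\theta-u^2\|h_\theta\|^2/2)\le1,\qquad u\in\mathbb R.\tag{A4}$$
The first claim follows from (A1) with $\omega=\beta=\alpha$.

Consider the grid of vectors $\bar\tau$ whose nonzero entries are $e^{k_j}/L$, with integers $k_j\ge0$. Give a grid point with $s$ nonzero entries the weight
$$\varpi(\bar\tau)=2^{-s}\binom Gs^{-1}\prod_{j\in S_{\bar\tau}}\frac1{(k_j+1)(k_j+2)}.$$
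The weights sum to at most 2. By Markov's inequality, with probability at least $1-2e^{-x}$, we have $\mathcal M(\bar\tau)\le e^x/\varpi(\bar\tau)$ on the whole grid.

Round the nonzero entries of any $\tau$ up to the grid. Then $k_j\le\ell_j$ and $\log(1+e^{k_j})\le\ell_j$. Monotonicity and (A2) give
$$\alpha\Psi_\alpha(\tau)\le\alpha\Psi_\alpha(\bar\tau)\le2x+2\log\binom G{|S_\tau|}+\sum_{j\in S_\tau}\{g_j\ell_j+2\log2+4\log(3\ell_j)\}\le2x+\mathcal C(\tau).\qquad\square$$

**Lemma A.2.** *Let $\theta$ have active set $S$, and put $\beta_j=\lambda_j\|\theta_j\|/\sigma_0$. If $\|Z\|_c^2\le L$, then*
$$R_{\nu_{\pi,\lambda}}(\theta)\le2\log\frac1{\pi(S)}+\sum_{j\in S}\Big\{g_j\log\Big(1+\frac{L(g_j+2+\beta_j)}{\lambda_j^2}\Big)+g_j+2\beta_j+4\Big\}.$$

*Proof.* Restrict the integral to $S_\tau=S$ and $\xi_j\in[t_j,t_j+1]$, where $t_j=g_j+1+\beta_j$. There, $\|\theta_j\|^2/(\sigma_0^2\tau_j^2)=\beta_j^2/\xi_j\le\beta_j$. With $k=(g_j+1)/2\ge1$, we have $\Gamma(k)\le k^{k-1}$ and $t_j\ge2k$. So the density $\xi^{k-1}e^{-\xi/2}/(2^k\Gamma(k))$ is at least $e^{-(t_j+1)/2}/2$ on the interval. Bound the determinant by (A2). $\square$

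The next lemma describes the Schalkwijk–Kailath code. Given $\kappa\in(0,1]$ and $v>0$, put $v_k=v(1+\kappa)^{-k}$ and $a_k=(\kappa/v_{k-1})^{1/2}$. Let $\vartheta\sim\mathcal N(1/2,v)$ and $e_1,\dots,e_m\sim\mathcal N(0,1)$ be independent. Starting from $\hat\vartheta_0=1/2$, set
$$x_k=a_k(\vartheta-\hat\vartheta_{k-1}),\qquad u_k=x_k+e_k,\qquad\hat\vartheta_k=\hat\vartheta_{k-1}+a_kv_ku_k.\tag{A5}$$

**Lemma A.3.**

- *(a) The variables $u_1,\dots,u_m,\vartheta-\hat\vartheta_m$ are independent, with $u_k\sim\mathcal N(0,1+\kappa)$ and $\vartheta-\hat\vartheta_m\sim\mathcal N(0,v_m)$.*
- *(b) $1/v+\sum_{l\le k}a_l^2=1/v_k\le e^{k\kappa}/v$.*
- *(c) $\sum_{k\le m}x_k^2$ has mean $m\kappa$ and variance at most $6m\kappa$.*
- *(d) With probability at least $1-2(m+1)e^{-1/(32v)}$, $\vartheta$ and all $\hat\vartheta_k$ lie in $[1/4,1]$.*

*Proof.* Suppose $\vartheta-\hat\vartheta_{k-1}\sim\mathcal N(0,v_{k-1})$ is independent of $u_1,\dots,u_{k-1}$. Then so is the Gaussian pair $(u_k,\vartheta-\hat\vartheta_k)$. Its covariance is $a_kv_{k-1}-a_kv_k(1+\kappa)=0$, and its variances are $1+\kappa$ and $v_{k-1}-\kappa v_k=v_k$. This proves (a) by induction.

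Part (b) follows from $a_k^2=1/v_k-1/v_{k-1}$. For $k\le l$, we have $\operatorname{Cov}(x_k,x_l)=a_ka_lv_{l-1}=\kappa(1+\kappa)^{-(l-k)/2}$. This gives the mean in (c), and bounds the variance by $2m\kappa^2(1+2/\kappa)\le6m\kappa$. The variables in (d) are Gaussian with mean $1/2$ and variance at most $v$, so a union bound applies. $\square$

### A.2. Proofs

#### A.2.1. Proof of Theorem 3.1

Dividing $y$ and $\theta$ by $\sigma_0$, we may take $\sigma_0=1$ and replace $b_\sigma$ by $b=b_\sigma/\sigma_0^2$. We may assume that $x\le cT$ and, by enlarging $C$, that $T$ is large. Put $n=T+2a_\sigma$, $N=2b+\|\epsilon\|^2$, $\omega=\sigma^{-2}$ and $\Delta=\Delta(\theta^*)$. We work on the event in the indicator.

*Step 1: constants.* We choose $\zeta\in(0,1/2]$ and $v_-<1<v_+$ such that, for some $c_1>0$,
$$v_-\le N/n\le v_+\tag{A6}$$
with probability at least $1-2e^{-c_1T}$. We also choose $\alpha$ such that
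$$\alpha\le\omega_-:=\frac{1-\zeta}{(1+\zeta)v_+},\qquad\omega_+:=\frac{1+\zeta}{(1-\zeta)v_-}\le(1+r)\alpha,\qquad\frac{(1+\zeta)\omega_+}{(1-\alpha)\omega_-}\le M.\tag{A7}$$

Under (G), take $v_\pm=1\pm\zeta$ and $\alpha=\omega_+/(1+r)$. Then (A6) is a chi-square tail bound. As $\zeta\to0$, the last ratio in (A7) tends to $1+1/r$, so a small $\zeta$ works.

Under (S), we have $\mathbf E[e^{\epsilon_t^2/4}\mid\mathcal F_{t-1}]\le\sqrt2$. With $u=\pi e^4\bar f^2$, we also have $\mathbf E[e^{-u\epsilon_t^2}\mid\mathcal F_{t-1}]\le\bar f\sqrt{\pi/u}=e^{-2}$. Hence $T/u\le\|\epsilon\|^2\le3T$ with probability at least $1-2e^{-2T/5}$. Take $\zeta=1/2$, $v_-=1/(2u)$, $v_+=4$ and $\alpha=\omega_-$. Let $M_0$ be the last ratio in (A7). Take $r_0$ so large that $\omega_+\le(1+r_0)\alpha$ and
$$r_0\alpha\zeta v_-\ge1+\log(8\pi e\bar f^2).\tag{A8}$$

*Step 2: the posterior.* Let $\mathcal G$ be the Gamma law with shape $n/2$ and rate $N/2$. The posterior is $\mathcal D^{-1}$ times the measure
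$$e^{\omega\epsilon'h_\theta-\omega\|h_\theta\|^2/2}\,\mathcal N(d\theta;0,D_\tau/\omega)\,\mathcal G(d\omega)\,\hat\nu(d\tau).\tag{A9}$$
By (A1), the $\tau$-marginal of this measure is $Q(\tau)\hat\nu(d\tau)$, where
$$Q(\tau)=\det(I+V_\tau)^{-1/2}\{1-\Psi_1(\tau)/N\}^{-n/2},\qquad\mathcal D=\int Q\,d\hat\nu.$$
Note that $\Psi_1\le\|\epsilon\|^2<N$. Given $\tau$, the posterior law of $\omega$ is that of $\chi_n^2/(N-\Psi_1(\tau))$. The marginal likelihood of $\tau$ is $k_TQ(\tau)$, where
$$k_T=\frac{b^{a_\sigma}\Gamma(n/2)}{(2\pi)^{T/2}\Gamma(a_\sigma)(N/2)^{n/2}}.$$

*Step 3: a good event.* Let $p_0$ be the product of the true conditional densities of the $y_t$, evaluated at the data. For fixed $(\theta,\sigma^2)$, successive conditioning shows that the likelihood divided by $p_0$ has mean at most one. Thus $\mathbf E[k_TQ(\tau)/p_0]\le1$.

Define the non-random set $\mathcal T=\{\tau:\mathcal C(\tau)\ge\alpha\zeta v_-T-2x\}$. By Lemma A.1, (A4) and Markov's inequality, outside an event of probability at most $5e^{-x}+2e^{-c_1T}$, we have (A3), (A6) and
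$$-2\epsilon'h_{\theta^*}\le\zeta\|h_{\theta^*}\|^2+\frac{2x}\zeta,\qquad\int_{\mathcal T}Q\,d\bar\nu\le\frac{e^xp_0}{k_T}\bar\nu(\mathcal T),\qquad\int\mathcal Me^{r\mathcal C/2}d\bar\nu\le We^x.\tag{A10}$$
For $c\le c_1$, the exceptional probability is at most $7e^{-x}$. We work on the good event from now on.

*Step 4: the denominator.* Evaluating at $\theta^*$ gives
$$-\Psi_1(\tau)\le(1+\zeta)\|h_{\theta^*}\|^2+\|\theta^*\|_\tau^2+2x/\zeta.$$
Using $\log(1+u)\le u$, $n/N\le\omega_+$ and $\omega_+\ge1$, we get
$$Q(\tau)\ge e^{-\omega_+\{(1+\zeta)\|h_{\theta^*}\|^2/2+x/\zeta\}}\Big(\det(I+V_\tau)^{-1/2}e^{-\|\theta^*\|_\tau^2/2}\Big)^{\omega_+}.$$
Since $\hat\nu$ maximizes $\int Q\,d\nu$, Jensen's inequality yields
$$\mathcal D\ge\exp[-\omega_+\{(1+\zeta)\Delta/2+x/\zeta\}].\tag{A11}$$

*Step 5: the variance.* If $\Psi_1(\tau)<-\zeta N$, then $Q(\tau)\le(1+\zeta)^{-n/2}$. If $\Psi_1(\tau)>\zeta N$, then $\Psi_1\le\Psi_\alpha$ and (A3) imply $\tau\in\mathcal T$. Assumption 3.2 gives $\bar\nu(\mathcal T)\le We^{rx-r\alpha\zeta v_-T/2}$.

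By Stirling's bound, $k_T^{-1}\le C\sqrt T(2\pi)^{T/2}(eN/n)^{n/2}$. Under (G), $p_0=(2\pi)^{-T/2}e^{b-N/2}$ and $(eN/n)^{n/2}\le e^{N/2}$, so $p_0/k_T\le C\sqrt T$. Under (S), $p_0\le\bar f^T$, so $p_0/k_T\le C\sqrt T(8\pi e\bar f^2)^{T/2}$.

In both cases, using (A8) under (S), we obtain $\int_{\mathcal T}Q\,d\bar\nu\le Ce^{(1+r)x-c_2T}$ for some $c_2>0$. If $|\Psi_1|\le\zeta N$ and $|\chi_n^2/n-1|\le\zeta$, then $\omega\in[\omega_-,\omega_+]$. Hence
$$\Pi(\omega\notin[\omega_-,\omega_+]\mid y,Z)\le2e^{-n\zeta^2/8}+\mathcal D^{-1}\big\{(1+\zeta)^{-n/2}+Ce^{(1+r)x-c_2T}\big\}.$$
By (A11), this is at most $Ce^{-x}$ when $\Delta+x\le cT$ and $c$ is small.

*Step 6: the prediction error.* For $\omega\in[\omega_-,\omega_+]$, we have $0\le\omega-\alpha\le r\alpha$. Multiply (A9) by $e^{(1-\alpha)\omega\|h_\theta\|^2/2}$ and integrate over $\theta$. By (A1) and (A3), the integral is
$$\det(I+\alpha V_\tau)^{-1/2}e^{\omega\Psi_\alpha/2}=\mathcal M(\tau)e^{(\omega-\alpha)\Psi_\alpha/2}\le\mathcal M(\tau)e^{r\mathcal C(\tau)/2+rx}.$$
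The last bound in (A10) then gives, for $B\ge0$,
$$\Pi\big(\|h_\theta\|^2>B,\ \omega\in[\omega_-,\omega_+]\,\big|\,y,Z\big)\le\mathcal D^{-1}We^{(1+r)x-(1-\alpha)\omega_-B/2}.$$
Take $B=M\Delta+Cx$ with $C\ge2(2+r+\omega_+/\zeta)/\{(1-\alpha)\omega_-\}$. By (A7) and (A11), the right side is at most $We^{-x}$. Adding the bounds of Steps 3 and 5 completes the proof. $\square$

#### A.2.2. Proof of Theorem 3.2

The assumptions imply that $G\to\infty$ and $\max_jg_j=o(T)$. Adding a $k$-th group to a set multiplies its prior probability by $(d_\pi+k-1)/(c_\pi+G-k)$. So Assumption 3.3 gives $\pi(|S|=k)\le G^{-k/K}$. For large $T$, it follows that $\pi(\emptyset)\ge1/2$ and that the active set $S_0$ of $\theta_0$ has $\pi(S_0)\ge G^{-Ks_0}/(2K)$.

We verify Assumption 3.2 with $L=T^K\underline\lambda^2$. For $\lambda_j\ge\underline\lambda$,
$$\mathcal C_j\le9g_j\ell_j\le9g_j\log\{eT^K(1+\xi_j)\}.$$
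Also $\mathbf E\xi_j^{g_j}\le(3g_j-1)^{g_j}$. For $r\le2/9$ and large $T$, the Minkowski and Jensen inequalities give
$$\mathbf Ee^{r\mathcal C_j/2}\le(3eg_jT^K)^{9rg_j/2}\le G^{9rK(K+1)/2}.$$

For non-random $\lambda$, take $\bar\nu=\nu_{\pi,\lambda}$. In the empirical Bayes case, let $f_\lambda$ be the density of $\xi_j/\lambda^2$. Then $f_\lambda\le ef_{\lambda'}$ whenever $\lambda'\le\lambda\le\lambda'e^{1/(g_j+1)}$. Define $\bar\nu$ by replacing the density of each active $\tau_j^2$ with $e\sum_{\lambda'}f_{\lambda'}$. The sum runs over $\lambda'=\underline\lambda e^{i/(g_j+1)}$ for integers $0\le i\le(g_j+1)K\log T$, so it has at most $1+2K^2\log G$ terms. In both cases,
$$\int e^{r\mathcal C/2}d\bar\nu\le\sum_{k\ge0}\Big\{e(1+2K^2\log G)\,G^{-1/K+r+9rK(K+1)/2}\Big\}^k\le2$$
for a small fixed $r$ and large $T$.

Apply Lemma A.2 to $\theta_0$, taking $\lambda_j=\underline\lambda$ in the empirical Bayes case. Then $\beta_j\le K^{5/2}\log G/\underline\sigma$ and $L/\lambda_j^2\le T^K$. Hence $\Delta(\theta_0)\le Cs_0\log G$ with probability tending to one. Theorem 3.1 with $x=\log G$ and the triangle inequality give the result. $\square$

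#### A.2.3. Proof of Theorem 3.3

Since $w_j\ge1$, the normalizing sum in (1) lies in $[1,2]$. Moreover,
$$\int e^{r\mathcal C/2}d\nu\le\sum_S\binom G{|S|}^{-1}2^{-|S|}\le2,$$
so Assumption 3.2 holds with $W=2$.

From $\ell_j\le\log(eL)+\log(1+\xi_j/g_j)\le(1+\xi_j/g_j)\log(eL)$, we get
$$w_j\le(eL)^{rg_j/2}\{5\log(eL)\}^{2r}\,\mathbf E(1+\xi_j/g_j)^q,\qquad q=g_j\lceil3r\rceil.$$
Since $\mathbf E\xi_j^q\le(g_j+2q)^q$, the expectation is at most $(2+2\lceil3r\rceil)^q$. Thus $2\log w_j\le rg_j\log T+Cg_j\log\log T$.

In Lemma A.2 we now have $\beta_j=O(g_j)$. Therefore, when $\|Z\|_c^2\le L$,
$$R_\nu(\theta^*)\le2\log2+(1+r+o(1))\rho(S^*).$$
Apply Theorem 3.1 with a slightly smaller $M$, and with $x\to\infty$ such that $x=o(\min\{x_T,T\})$. This gives (2). Taking $r=1$ and $x_T=\sqrt{\log T}$ gives (3). $\square$

#### A.2.4. Proof of Theorem 3.4

**Part (i).** Let $\Pi_0$ choose $s$ groups uniformly and give their coefficients independent $\mathcal N(0,1)$ laws. Update $\Pi_0$ with the first $t-1$ observations, using unit variance. Let $P_t$ be the resulting law of $z_t'\theta$, which is a finite mixture of possibly degenerate normals. Define
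$$\psi_t(\gamma,x)=\log\int e^{xm-\gamma m^2/2}P_t(dm),\qquad\hat\mu_t=\int_0^1\mathbf E_U\,\partial_x\psi_t\big(\gamma,\gamma y_t+\sqrt{\gamma(1-\gamma)}\,U\big)\,d\gamma,$$
where $U\sim\mathcal N(0,1)$. We have $\psi_t(0,0)=0$ and $\partial_\gamma\psi_t+\frac12\partial_x^2\psi_t=-\frac12(\partial_x\psi_t)^2$. Also $\partial_x\psi_t$ grows at most linearly in $x$, uniformly in $\gamma$.

Condition on $\mathcal F_{t-1}$, and let $X$ be a Brownian motion with drift $\mu_t$. Itô's formula gives
$$\mathbf E\int_0^1\{\partial_x\psi_t(\gamma,X_\gamma)-\mu_t\}^2d\gamma=\mu_t^2-2\mathbf E\psi_t(1,X_1).$$
Now $X_1$ has the conditional law of $y_t$, and $X_\gamma\mid X_1\sim\mathcal N(\gamma X_1,\gamma(1-\gamma))$. By Jensen's inequality,
$$\mathbf E[(\hat\mu_t-\mu_t)^2\mid\mathcal F_{t-1}]\le2\,\mathbf E[\mu_ty_t-\mu_t^2/2-\psi_t(1,y_t)\mid\mathcal F_{t-1}].$$
The terms on the right are log-likelihood ratios, so their negative parts are integrable. Their sum telescopes, and
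$$\mathbf E\|\hat\mu-\mu\|^2\le-2\,\mathbf E\log\int e^{\epsilon'h_\theta-\|h_\theta\|^2/2}\,\Pi_0(d\theta).$$
Keep one set of $s$ groups that contains the active set of $\theta_0$. For this component, $\Psi_1\ge-\|\theta_0\|^2\ge-sg$. The claim follows from (A1) and (A2).

**Part (ii).** Fix an integer $J$ and $\delta\in(0,1/2)$ with $1/\delta$ an integer. We construct one data set $(y,Z)$ and $J$ parameters that explain it. Put $d=sg$ and $H=\lfloor G/(sJ)\rfloor\to\infty$.

*Step 1: labels.* Label $JsH$ of the groups by $(j,b,i)$, with $j\le J$, $b\le s$ and $i\le H$. The $l$-th column of group $(j,b,i)$ is said to have *type* $j$ and *position* $(b,l)$.

Split the $d$ positions into $\lceil\delta d\rceil$ nonempty clusters of size at most $1/\delta$. Call one position in each cluster its *anchor*, and the others *carriers*. There are $q\ge(1-\delta)d-1$ carriers. Entries of $Z$ not specified below are zero.

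*Step 2: the feedback phase.* Use the constants of Lemma A.3 with
$$m=\lfloor T/(2d)\rfloor,\qquad\kappa=(1-\delta)(\log T)/m\to0,\qquad v=T^{-\delta/2}.$$
Among the first $qm$ dates, give each carrier $p$ its own $m$ consecutive dates, written $(p,k)$. Draw independently $y_{p,k}\sim\mathcal N(0,1+\kappa)$, uniform signs $\varsigma^j_{p,k}\in\{\pm1\}$, and $\zeta_p^j\sim\mathcal N(0,v_m)$. Set
$$u^j_{p,k}=\varsigma^j_{p,k}y_{p,k},\qquad\hat\vartheta^j_{p,k}=\frac12+\sum_{l\le k}a_lv_lu^j_{p,l},\qquad\vartheta_p^j=\hat\vartheta^j_{p,m}+\zeta_p^j.$$
For an anchor $p$, set $\vartheta_p^j=1$.

At date $(p,k)$, every column of type $j$ and position $p$ equals $\varsigma^j_{p,k}a_k$. Every column of type $j$ whose position is the anchor of $p$ equals $-\varsigma^j_{p,k}a_k\hat\vartheta^j_{p,k-1}$.

*Step 3: the selection phase.* After these dates, give each $b\le s$ its own $m'=\lfloor T/(2s)\rfloor$ dates. Put $B^2=2(1-\delta)\log H$. Choose $c_1,\dots,c_H\in\mathbb R^{m'}$ of norm $B$ such that, for $i\ne i'$,
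$$|\langle c_i,c_{i'}\rangle|\le B^2\sqrt{6\log H/m'}=o(B^2).$$
Scaled random sign vectors have this property with positive probability, by Hoeffding's inequality.

On the dates of $b$, the first column of group $(j,b,i)$ equals $c_i/\vartheta^j_{(b,1)}$. Independently of Step 2 and across $b$, draw the responses $y^{(b)}$ from $H^{-1}\sum_i\mathcal N(c_i,I)$. Then draw $I_b^1,\dots,I_b^J$ independently from the conditional law of the mixture label given $y^{(b)}$. On unused dates, draw independent standard normal responses.

Let $\theta^j$ have coefficients $(\vartheta^j_{(b,l)})_{l\le g}$ in group $(j,b,I_b^j)$ for each $b$, and zeros elsewhere. Then $\mu^j=Z\theta^j$ equals $\varsigma^j_{p,k}a_k(\vartheta_p^j-\hat\vartheta^j_{p,k-1})$ at date $(p,k)$, and equals $c_{I_b^j}$ on the dates of $b$.

*Step 4: each $\theta^j$ explains the data.* Fix $j$. Given all the signs, $(u^j_{p,1},\dots,u^j_{p,m},\zeta_p^j)$ has the law in Lemma A.3(a). In (A5), these variables determine $(\vartheta,e_1,\dots,e_m)$. Hence $\vartheta_p^j$ and the residuals $y_{p,k}-\mu^j_{p,k}$ are independent, and the residuals are standard normal. Likewise, $y^{(b)}-c_{I_b^j}$ is standard normal and independent of $I_b^j$.

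It follows that $\epsilon^j=y-Z\theta^j\sim\mathcal N(0,I_T)$ is independent of the $\sigma$-field $\mathcal F_0$ generated by $\theta^j$, the signs, and the $\zeta_p^{j'}$ with $j'\ne j$. Each $z_t$ is a function of $\mathcal F_0$-measurable variables and earlier responses. So, given $\theta^j$, the data satisfy (G) for the filtration generated by $\mathcal F_0$ and $\epsilon^j$.

To meet the bounds defining $\mathcal P_s$, rerun the recursion $y_t=z_t'\theta^j+\epsilon_t^j$, projecting each $\hat\vartheta$ and $\vartheta$ onto $[1/4,1]$ where it enters $Z$. By Lemma A.3(d), with probability tending to one this changes nothing and $\|\theta^j\|_\infty\le1$.

In the feedback phase, columns from different clusters have disjoint supports. Within a group, each cluster has squared Frobenius norm at most $2\delta^{-1}\sum_ka_k^2\le2\delta^{-1}T^{1-\delta/2}$. The selection phase adds at most $16B^2=o(T)$ to the squared operator norm. So the modified design has $\|Z\|_o^2\le T$ for large $T$. Averaging over $\theta^j$ gives, uniformly in $\hat\mu$ and $R$,
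$$\inf_{\mathcal P_s}\mathbf P(\|\hat\mu-\mu\|^2\le R)\le\mathbf P(\|\hat\mu-\mu^j\|^2\le R)+o(1).\tag{A12}$$

*Step 5: the means are nearly orthogonal.* Put $\bar\rho=qm\kappa+sB^2$. Since $\log T=o(\rho)$ and $s\log H\sim\log\binom Gs$, we have $\bar\rho\ge\{(1-\delta)^2-o(1)\}\rho$. Lemma A.3(c) gives $\|\mu^j\|^2=\bar\rho+o_{\mathbf P}(\bar\rho)$. Now fix $j\ne j'$.

In the feedback phase,
$$\mu^j_{p,k}=\frac\kappa{1+\kappa}y_{p,k}+\varsigma^j_{p,k}\tilde x^j_{p,k},\qquad\tilde x^j_{p,k}=a_k(\vartheta_p^j-\hat\vartheta^j_{p,k})\sim\mathcal N\Big(0,\frac\kappa{1+\kappa}\Big).$$
The vector of first terms has expected squared norm at most $qm\kappa^2=o(\bar\rho)$. The variable $\tilde x^j_{p,k}$ depends only on $\zeta_p^j$ and on responses and signs at later dates. Hence the products $\varsigma^j_{p,k}\varsigma^{j'}_{p,k}\tilde x^j_{p,k}\tilde x^{j'}_{p,k}$ are centered and uncorrelated, with second moments at most $3\kappa^2$. By the Chebyshev and Cauchy–Schwarz inequalities, this phase contributes $o_{\mathbf P}(\bar\rho)$ to $\langle\mu^j,\mu^{j'}\rangle$.

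In the selection phase, let $\varphi_i$ be the conditional probabilities of the label, so that $\sum_i\varphi_i=1$. Split according to whether the likelihood ratio of $\mathcal N(c_i,I)$ to $\mathcal N(0,I)$ exceeds $H^{1-\delta/2}$. This gives
$$\mathbf P(I_b^j=I_b^{j'})=\frac1H\sum_i\mathbf E_{\mathcal N(c_i,I)}\varphi_i\le\mathbf P\big\{\mathcal N(B^2/2,B^2)>(1-\delta/2)\log H\big\}+H^{-\delta/2}\to0.$$
The expected absolute contribution of this phase is therefore $o(sB^2)$. We conclude that $\|\mu^j-\mu^{j'}\|^2=2\bar\rho+o_{\mathbf P}(\bar\rho)$.

*Step 6: conclusion.* For every vector $\hat\mu$ and every set $\mathcal J$ of $1/\delta$ indices,
$$\delta\sum_{j\in\mathcal J}\|\hat\mu-\mu^j\|^2\ge\frac{\delta^2}2\sum_{j,j'\in\mathcal J}\|\mu^j-\mu^{j'}\|^2=(1-\delta+o_{\mathbf P}(1))\bar\rho.$$
So, with probability tending to one, no vector lies within squared distance $(1-2\delta)\bar\rho$ of $1/\delta$ of the means. Averaging (A12) over $j$ gives
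$$\sup_{\hat\mu}\inf_{\mathcal P_s}\mathbf P\big(\|\hat\mu-\mu\|^2\le(1-2\delta)\bar\rho\big)\le\frac1{\delta J}+o(1).$$
Choose $\delta$ such that $(1-2\delta)(1-\delta)^2>1-\eta$. Since $J$ is arbitrary, the limit in (ii) is zero. Together with (i), this gives the minimax risk. $\square$

#### A.2.5. Proof of Theorem 3.5

Put $d=sg$ and $q=\lfloor d/2\rfloor\ge d/3$, and let
$$\kappa=\frac{q\log T}{2T}\to0,\qquad v=T^{-1/4},\qquad\beta^2=\frac1{128A}.$$
Split the dates into $q$ consecutive blocks of length $\lfloor T/q\rfloor$ or $\lceil T/q\rceil$. Give each block its own pair of columns from the first $s$ groups, and an independent copy of (A5).

At the $k$-th date of a block, its pair of columns equals $(a_k,-a_k\hat\vartheta_{k-1})$, and all other regressors are zero. Give the pair the coefficients $\beta(\vartheta,1)$, and set the remaining coefficients of $\theta_0$ to zero. Let $y=Z\theta_0+\epsilon$, with independent $\epsilon\sim\mathcal N(0,I_T)$. Within a block, $y_k=\beta x_k+\epsilon_k$. We read this law in two ways.

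*As a fixed design.* Let $\mathcal E$ be the event that all $\vartheta$ and $\hat\vartheta_k$ lie in $[1/4,1]$. By Lemma A.3, $\mathbf P(\mathcal E)\to1$, and on $\mathcal E$ we have $\|Z\|_o^2\le2eT^{3/4}\le T$ for large $T$. Given the copies of (A5), on $\mathcal E$, the data follow a process in $\mathcal P_s$ with non-random design. Lemma A.3(c) gives
$$\|Z\theta_0\|^2=\beta^2T\kappa\,(1+o_{\mathbf P}(1)).$$

*As a process with feedback.* For each block, draw a signal equal to $\vartheta$ plus independent $\mathcal N(0,v/\beta^2)$ noise. Let $\mathcal F_0$ be generated by these signals, and let the filtration reveal $(u_k,y_k)$ at each date. Then $z_t$ is $\mathcal F_{t-1}$-measurable.

Just before the $k$-th date of a block, $\vartheta$ is conditionally normal with precision
$$(1+\beta^2)\Big(\frac1v+\sum_{l<k}a_l^2\Big)=\frac{1+\beta^2}{v_{k-1}}.$$
So (G) holds with the constant variance $\sigma_0^2=1+\beta^2\kappa/(1+\beta^2)\in[1,2]$. The conditional mean $\mu_t$ satisfies
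$$\mathbf E\mu_t^2=\beta^2\kappa-\frac{\beta^2\kappa}{1+\beta^2}\le\beta^4\kappa.$$
Project each $\hat\vartheta_{k-1}$ onto $[1/4,1]$ in $Z$, leaving $y$ unchanged. The resulting process is covered by (4), and it coincides with the original one on $\mathcal E$.

*Comparison.* By (4) and Markov's inequality, with probability at least $3/4-o(1)$, we have $\|\mu\|^2\le8\beta^4T\kappa$ and
$$\|\hat\mu\|\le2\sqrt A\,\|\mu\|+\sqrt{x_T}\le\big(\tfrac12+o(1)\big)\beta\sqrt{T\kappa}.$$
Hence, with probability at least $3/4-o(1)$, the event $\mathcal E$ occurs and
$$\|\hat\mu-Z\theta_0\|^2\ge\big(\tfrac14-o(1)\big)\beta^2T\kappa\ge\frac{(1-o(1))\,d\log T}{3072A}.$$
For large $T$, some realization of the copies of (A5) in $\mathcal E$ gives this inequality conditional probability at least $1/2$. That realization is the required fixed-design process. $\square$
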